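# A quasi-polynomial lifetime for the steady state of exponential spiking networks with Gaussian $1/\sqrt N$ synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulas for the effective interactions generated by hidden neurons are expansions around a steady state of a nonlinear Hawkes network. We ask how long that state lasts when firing rates depend exponentially on input and synapses are "strong," of size $1/\sqrt N$. We assume binned time, independent Gaussian weights, a nonnegative synaptic waveform of finite length, and an explicit bound on the coupling under which mean field theory is stable. With weak $1/N$ synapses, the population rate stays bounded for a time exponential in $N$. With strong synapses, we prove that the time it takes to exceed any fixed level above its steady value is only $N^{\Theta(\log N)}$. For a typical fixed network, the probability of runaway firing by time $e^{b(\ln N)^2}$ is $\exp[(b-1/(8\sigma^2)+o(1))(\ln N)^2]$ for $0<b\le 1/(8\sigma^2)$. Here $\sigma^2$ is the variance of the temporal fluctuations in a neuron's input. The escape is set off by a single neuron whose rate passes $\sqrt N$. A ceiling of order $N^\beta$ on firing rates leaves the escape exponent unchanged if $\beta>1/2$, and extends the lifetime beyond every quasi-polynomial time if $\beta<1/2$.

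## Introduction

Nonlinear Hawkes processes with an exponential nonlinearity are a standard model of recorded spike trains [1,2]. Brinkman, Rieke, Shea-Brown and Buice [3] used this model to calculate how unrecorded neurons alter measured interactions. They expanded around the steady state of the hidden network and summed over paths through it. The corrections are of the same order as the true couplings when synapses scale as $1/\sqrt N$, a scaling with theoretical and experimental support [4,5]. They also calculated, to leading order, the noise that the hidden network sends to each recorded cell, and reported that activity becomes unstable above a critical coupling.

This leaves a question on the stable side of the transition. A finite network keeps fluctuating, and an exponential nonlinearity has no ceiling. How long does the steady state last, and which fluctuation ends it?

To our knowledge, existing results do not answer this. The classical stability theorem requires a Lipschitz nonlinearity and a bound on the matrix of absolute weights [6]. The exponential is not Lipschitz, and that matrix has spectral radius of order $\sqrt N$. Gerhard, Deger and Truccolo identified metastability and divergence in fitted models using a quasi-renewal approximation [7]. Löcherbach and Monmarché proved lifetimes exponential in $N$ for a spiking model with bounded rates and $1/N$ weights [8].

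For $1/\sqrt N$ weights, dynamic mean field theory [9] predicts the stationary statistics, and van Meegen and van Albada solved it for exponential Poisson neurons [10]. Rigorous mean field limits for related models describe fixed time windows [11–13]. Path expansions for spiking networks take the underlying state as given [14,15].

We answer the question for binned networks with dense Gaussian weights, under the coupling bound in Eq. (2) below. The lifetime grows faster than every power of $N$, but more slowly than every $e^{N^c}$. The exponent of the escape probability is determined by a resummed version of the hidden-network noise of [3].

## Results

### Overview

The answer can be guessed from a heuristic argument. A neuron that fires at rate $r$ sends an input of size $r/\sqrt N$ to every other cell. Once $r$ is well above $\sqrt N$, about half of the network is driven far up the exponential. To reach this rate the neuron needs an input of only $\frac12\ln N$. If its input has Gaussian fluctuations of variance $\sigma^2$, this happens with probability about $\exp[-(\ln N)^2/(8\sigma^2)]$.

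A proof must justify the Gaussian tail in one fixed network. It must also exclude every faster route to instability, over times much longer than $N$. We state the results here and prove them in the Methods.

### Model

As in the simulations of [3], time is divided into bins of fixed width. Given the past, the spike counts $n_i(t)$ are independent Poisson variables with means

$$\lambda_i(t)=\epsilon e^{u_i(t)},\qquad u(t)=Wx(t),\qquad x(t)=\sum_{k=1}^d g_k\,n(t-k).\tag{1}$$

All $N^2$ entries of $W$ are independent $\mathcal N(0,1/N)$ variables. The baseline $\epsilon>0$ and the filter do not depend on $N$, and we assume $g_k\ge0$ and $g_1>0$. The synapses are switched on at $t=1$, so $u(t)=0$ for $t\le0$.

In the notation of [3], $\epsilon=\lambda_0e^{\mu_0}\Delta t$ and $g_k=J_0\,g(k\Delta t)$. Throughout we assume

$$e^{1/2}a^2+e^{1/8}\sigma_0^2\le\tfrac14,\qquad\text{where}\quad a=\epsilon\sum_kg_k,\quad\sigma_0^2=\epsilon\sum_kg_k^2.\tag{2}$$

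The tabulated simulation parameters of [3] give $a\simeq0.368J_0$ and $\sigma_0^2\simeq0.0092J_0^2$. They satisfy Eq. (2) for all the strengths $J_0\le1$ used there.

We write $\langle\cdot\rangle$ for the average over neurons, $\mathbb P_W$ for probability in a fixed network, and $\mathbb P$ when $W$ is also random. The lifetime at threshold $R$ is

$$\tau_R=\min\{t\ge1:\langle\lambda(t)\rangle>R\}.$$

### The steady state and its noise

The binned form of the mean field equations of [10] determines the input covariance $\Delta(j)$ at lag $j$, the population rate $\nu$, and the static variance $q$:

$$\Delta(j)=\sum_{k,l}g_kg_l\left[\nu\,\delta_{j-k+l,0}+\nu^2e^{\Delta(j-k+l)}\right],\qquad\nu=\epsilon e^{\Delta(0)/2},\qquad q=\Big(\sum_kg_k\Big)^2\nu^2e^q.\tag{3}$$

Under Eq. (2) there is a unique solution with $\Delta(j),q\in[0,1/4]$. The part of the covariance that fluctuates in time is $D(j)=\Delta(j)-q$. We set

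$$\sigma^2=D(0),\qquad\kappa=\frac1{8\sigma^2}.$$

For small coupling, $\sigma^2=\sigma_0^2[1+O(a^2+\sigma_0^2)]$. For an alpha-function waveform and fine bins, $\sigma_0^2$ becomes $\frac14\lambda_0e^{\mu_0}J_0^2\alpha$. This is the tree-level noise variance of [3] when almost all neurons are hidden.

### Lifetime of the steady state

**Theorem 1.** *Consider the network (1) under condition (2).*

*(a) Let $0<b\le\kappa$, and let $R=R_N$ satisfy $\liminf R_N>\nu$ and $R_N\le e^N$. Then, in probability over $W$,*

$$\frac{\ln\mathbb P_W\big(\tau_R\le e^{b(\ln N)^2}\big)}{(\ln N)^2}\longrightarrow b-\kappa.$$

*(b) There is a constant $C$ such that, for all fixed $R>\nu$ and $\eta>0$,*

$$\mathbb P\Big(e^{(\kappa-\eta)(\ln N)^2}\le\tau_R\le e^{C(\ln N)^2}\Big)\longrightarrow1.$$

The exponent in (a) does not depend on the threshold. On this scale, a one percent rise in population rate is no more likely than a rise to $e^N$.

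Weak coupling behaves very differently. If $W$ is replaced by $W/\sqrt N$, then with probability tending to one the population rate stays below $1.4\epsilon$ for $e^{cN}$ bins (see Methods).

### The critical firing rate is $\sqrt N$

Saturating the nonlinearity is a known remedy for runaway firing [3]. The next result determines how high the ceiling may be. Define the *capped network* by replacing $\epsilon e^u$ with

$$\phi(u)=\epsilon\min(e^u,N^\beta).$$

**Theorem 2.** *Assume condition (2), and fix $R>\nu$.*

*(a) If $0<\beta<1/2$, the capped network satisfies $\mathbb P(\tau_R>e^{(\ln N)^A})\to1$ for every $A$.*

*(b) If $\beta>1/2$, the conclusion of Theorem 1(a) holds for the capped network.*

To reach such long times we show that, for $\beta<1/2$, the law of the entire network state almost stops changing after polylogarithmically many bins. The tool is an exact counterpart of the path expansion of [3], Eq. (9) below. Each edge carries a synaptic filter and each node a gain, as in [3]. Each node also carries a likelihood ratio, which accounts for the fluctuations that mean field theory omits.

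## Discussion

The noise generated by hidden neurons can be set aside when calculating effective filters [3], but it controls how long the underlying steady state persists. Only its temporal part enters the exponent. Static inputs reach about $\sqrt{2q\ln N}$ in a typical network, far below $\frac12\ln N$. A calculation that averaged the Gaussian tail over connectivity would use $\sigma^2+q$ and give the wrong exponent for a typical network.

The results are asymptotic. For the slow synapses simulated in [3], $\kappa$ exceeds $8$, which is consistent with the stable activity reported there. For small coupling, $\kappa$ is proportional to the synaptic time constant at fixed integrated weight. Faster synapses therefore make escape far more likely, although the firing-rate equations of [3] do not depend on that time constant.

We have not proved that $C$ in Theorem 1(b) can be taken arbitrarily close to $\kappa$, although we expect this. It would require following the network after near misses, in which a neuron approaches rate $\sqrt N$ without causing runaway. Our proofs also do not cover continuous time, sparse connectivity, Dale's law, refractory filters, or couplings beyond Eq. (2).

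## Methods

### Conventions

Put $\ell=\ln N$. We use $|\cdot|$ for the Euclidean norm, $|y|_N=|y|/\sqrt N$ for its normalized version, and $\|\cdot\|$ for the operator norm. Constants $C,c>0$ do not depend on $N$.

An event holds *overwhelmingly* if it fails with $\mathbb P$-probability at most $e^{-N^c}$ for some $c>0$. We use two abbreviations, both uniform over neurons and bins:

- $X\approx Y$ means that $|X-Y|\le N^{-c}$ overwhelmingly, with this $c$ depending only on $\beta$.
- $X\prec Y$ means that, for every $\eta>0$, $|X|\le N^\eta Y$ overwhelmingly.

In particular, $W_{ij}\prec N^{-1/2}$, and $\|W\|\le3$ overwhelmingly.

Until the proofs of the theorems, the network is capped with $\beta<1/2$. We fix $A\ge3$ and put $L=\lceil\ell^A\rceil$ and $t_0=L+d$. Counts are generated as $n_i(t)=\Pi_{it}(\lambda_i(t))$ from independent unit-rate Poisson processes, starting at bin $-d$.

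We allow two variations of the model. First, $u(t)=\theta_tWx(t)$, where $\theta_t=0$ for $t<0$, $\theta_t=1$ for $t>0$, and $\theta_0=\theta\in[0,1]$. The original network has $\theta=0$, and $\theta=1$ starts it one bin earlier.

Second, we consider a bounded number of runs with the same $W$, each of at most $3L$ bins. They share an initial segment, possibly empty, and use independent Poisson processes afterwards. We label their bins by $v,w$ and write $v-k$ for the $k$th predecessor of $v$.

### Mean field covariances

Define recursively

$$\Delta_{vw}=\theta_v\theta_w\sum_{k,l}g_kg_l\bar\Sigma_{v-k,w-l},\qquad\bar\Sigma_{vw}=\nu_v\delta_{vw}+\nu_v\nu_we^{\Delta_{vw}},\qquad\nu_v=\epsilon e^{\Delta_{vv}/2}.\tag{4}$$

By Eq. (2), this map preserves arrays with entries in $[0,1/4]$. On arrays bounded by $0.3$, its Lipschitz constant in the supremum norm is at most $\frac12\sigma_0^2e^{0.15}+2a^2e^{0.6}<0.6$. The same estimates give existence and uniqueness in Eq. (3). The map preserves positive semidefiniteness, so $\bar\Sigma\succeq\epsilon I$.

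Since $\inf\Delta\ge(\sum g_k)^2\nu^2e^{\inf\Delta}$, we have $D\ge0$. Subtracting the equations in (3) gives

$$D(j)\le\nu\sum_lg_{l+j}g_l+\nu^2e^{1/4}\sum_{k,l}g_kg_lD(j-k+l),$$

where the last kernel has mass at most $e^{1/2}a^2\le1/4$. Thus $D$ is summable. Together with $D(0)\ge\sigma_0^2$, this also gives the stated expansion of $\sigma^2$. A positive definite sequence with $\Delta(j)=\Delta(0)$ for some $j\neq0$ is periodic, so

$$D_*:=\max_{j\ne0}D(j)<\sigma^2.$$

For two runs with no shared bins, let $Q_{ts}$ be the entries of (4) between the runs. Let $D_{ts}=\Delta_{ts}-Q_{ts}$, with $\Delta_{ts}$ taken within one run. The recursions for $Q$ and $D$ have summands of the form $\nu\nu e^Q$ and $\nu\delta+\nu\nu e^Q(e^D-1)$. Both increase with $Q$ and $D$, so induction gives

$$\nu_t\le\nu,\qquad0\le D_{ts}\le D(t-s).\tag{5}$$

By contraction, $\Delta_{tt}\to\Delta(0)$ as $t\to\infty$. For the same reason, the entry between two runs tends to $q$ as the time since they separated grows.

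### Gaussian description of the inputs

We use the conditioning method of Bolthausen [16] and Bayati and Montanari [17]; see [18] for a non-asymptotic form.

**Lemma 1.** *Let $\psi_1,\dots,\psi_M$, with $M\le N$, be vectors, each a function of the earlier products $W\psi_k$ and of a random element $\Pi$ independent of $W$. Let the columns of $E$ be their Gram–Schmidt basis, with a new direction chosen by a fixed rule whenever a vector is dependent. Then $G=\sqrt N\,WE$ has independent standard Gaussian entries and is independent of $\Pi$. On an enlarged probability space,*

$$W=W^\circ+(G/\sqrt N-W^\circ E)E^{\mathsf T},\tag{6}$$

*where $W^\circ$ is a copy of $W$ independent of $(G,\Pi)$.*

*Proof.* Condition on $\Pi$ and the first $k$ columns of $G$. These determine the next column of $E$. By induction and rotation invariance, the restriction of $W$ to the orthogonal complement of the first $k$ columns of $E$ still has its original Gaussian law. Take $W^\circ$ equal to $W$ on the final complement, and independent Gaussian on the range of $E$. ∎

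We apply this to the count vectors, and write $G_i$ for row $i$ of $G$.

**Lemma 2.** *There are deterministic vectors $\bar c_v$, with $\bar c_v\cdot\bar c_w=\Delta_{vw}$, such that*

$$u_i(v)\approx\bar u_i(v):=\bar c_v\cdot G_i.$$

*Moreover, $\langle\lambda(v)\rangle\approx\nu_v$, $\langle\lambda(v)^2+n(v)^2\rangle\prec1$, and $E_{iv}\prec N^{\beta-1/2}$.*

*Proof.* Let $\Sigma_{vw}=n(v)\cdot n(w)/N$. Gram–Schmidt writes the matrix of count vectors as $\sqrt N\,EB^{\mathsf T}$, where $B$ is a Cholesky factor of $\Sigma$. Hence $u(v)=Gc_v$, with $c_v=\theta_v\sum_kg_kB_{v-k,\cdot}$.

Fix $c,c'$ in the unit ball, with $c=c'$ if $v=w$. The products

$$\Pi_{iv}(\phi(c\cdot G_i))\,\Pi_{iw}(\phi(c'\cdot G_i))$$

are independent over $i$, have bounded variance, and are overwhelmingly at most $CN^{2\beta}$. Since $2\beta<1$, Bernstein's inequality shows that their average is

$$\approx\epsilon^2e^{|c+c'|^2/2}+\delta_{vw}\,\epsilon e^{|c|^2/2}.$$

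Here we used that the cap changes the expectation by less than any inverse power of $N$.

This estimate holds simultaneously for all $c,c'$. A net of mesh $N^{-2}$ has only $e^{O(L\ell)}$ points, and $|G_i|\prec1$. By monotonicity, each product lies between two products at net points whose arguments are shifted by $\pm1/N$. The same reasoning applies to the averages of $\phi$ and $\phi^2$.

The array $c_v\cdot c_w$ therefore solves Eq. (4) up to an error $N^{-c}$, as long as its entries are bounded by $0.3$. Induction with contraction constant $0.6$ gives $c_v\cdot c_w\approx\Delta_{vw}$ and $\Sigma\approx\bar\Sigma$.

On $M\times M$ matrices with spectrum in $[\epsilon/2,CM]$, the Cholesky factor has a Lipschitz constant polynomial in $M$. Indeed, $B^{-1}dB$ is the lower triangle of $B^{-1}(d\Sigma)B^{-\mathsf T}$ with its diagonal halved. Define $\bar c_v$ from the Cholesky factor of $\bar\Sigma$. Since $M=O(L)$, we get $c_v\approx\bar c_v$, and so $u_i\approx\bar u_i$. Finally, $\|B^{-1}\|\le C$ and $n_i\prec N^\beta$ give the bound on $E$. ∎

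### The likelihood ratio of one spike

Consider a single run and put $m=n-\lambda$. Define $\bar\lambda$, $\bar n$ and $\bar m$ by using $\bar u$ in place of $u$, with the same Poisson processes. Let $\bar M$ have columns $\bar m(t)/\sqrt{N\nu_t}$.

Bernstein's inequality gives $\bar M^{\mathsf T}\bar M\approx I$. Applied to the Poisson increments between inputs $\bar u_i\pm N^{-c}$, it also gives $|m-\bar m|_N\approx0$. Set

$$U=\bar M(\bar M^{\mathsf T}\bar M)^{-1/2},\qquad G'=\sqrt N\,W^{\circ\mathsf T}U,\qquad\zeta_i(t)=\sqrt{\nu_t}\,G'_{it},$$

using a fixed orthonormal $U$ if the inverse does not exist. Since $U$ is a function of $(G,\Pi)$, the array $G'$ is standard Gaussian and independent of $(G,\Pi)$.

**Lemma 3.** *We have $\sum_jW_{ji}^2\lambda_j(t)\approx\nu_t$. If the input in bin $t$ is shifted by $\gamma W_{\cdot i}$, the log-likelihood ratio of the counts in that bin is $\approx\gamma\zeta_i(t)-\gamma^2\nu_t/2$, uniformly for bounded $\gamma$.*

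*Proof.* By Eq. (6) and Lemma 2, the entries of $W-W^\circ$ are $\prec N^{\beta-1}$. We may therefore replace $W$ by $W^\circ$ in the first claim, at a cost $\prec N^{\beta-1/2}$. The claim follows because $W^\circ$ is independent of $\lambda$ and $|\lambda|\prec\sqrt N$.

The log-likelihood ratio is

$$\sum_j\big[m_j\delta_j-\lambda_j(e^{\delta_j}-1-\delta_j)\big],\qquad\delta_j=\ln\frac{\phi(u_j+\gamma W_{ji})}{\phi(u_j)}.$$

Here $\delta_j=\gamma W_{ji}$ unless $u_j>\beta\ell-1$. By Lemma 2 there are $\prec1$ such exceptions, and each contributes $\prec N^{\beta-1/2}$. The sum is thus $\approx\gamma(W^{\mathsf T}m)_i-\gamma^2\nu_t/2$.

Next,

$$(W-W^\circ)^{\mathsf T}m=E\big(G^{\mathsf T}m/\sqrt N-E^{\mathsf T}W^{\circ\mathsf T}m\big).$$

Both vectors in parentheses have entries $\prec1$. For the first, condition on $G$ and the earlier Poisson processes and apply Bernstein's inequality. The second is conditionally Gaussian. Hence $(W^{\mathsf T}m)_i\approx(W^{\circ\mathsf T}m)_i$.

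Finally, $(W^{\circ\mathsf T}m)_i-\zeta_i(t)$ is conditionally a centered Gaussian with variance $|m-\sqrt{N\nu_t}\,U_{\cdot t}|_N^2\approx0$. ∎

### An exact path expansion

The *state* at bin $t$ consists of the last $d$ count vectors. Given $W$ it is a Markov chain, and we denote its law for $\theta=0$ by $\pi_t$.

Let $F$ be a function of the state at $t_0$ with values in $[0,1]$. Let $f_t$ be its conditional expectation given $W$ and the counts through bin $t$. Let $h_i(t)\in[-1,1]$ be the change in $f_t$ when one spike is added to $n_i(t)$. This is the add-one difference of Poisson calculus [19].

For $s<t\le s+d$, add $\gamma_rW_{\cdot i}$ to the input in each bin $r\in(s,t]$, where $\gamma_r=g_{r-s}$ for $r<t$ and $\gamma_t=\vartheta g_{t-s}$. Let $Z_i(t,s;\vartheta)$ be the resulting likelihood ratio, and define

$$K_{ji}(t,s)=g_{t-s}W_{ji}\int_0^1\phi'\big(u_j(t)+\vartheta g_{t-s}W_{ji}\big)\,Z_i(t,s;\vartheta)\,d\vartheta.\tag{7}$$

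For $0\le s\le L$, an added spike affects $F$ only through the extra input in the next $d$ bins. Switch this input on one bin at a time, in chronological order, and use

$$\partial_\lambda\,\mathbb Ef(\mathrm{Poi}(\lambda))=\mathbb E\big[f(\mathrm{Poi}(\lambda)+1)-f(\mathrm{Poi}(\lambda))\big].$$

Bins after the one being switched on still follow the original dynamics, so

$$h(s)=\sum_{t=s+1}^{s+d}\mathbb E_W\big[K(t,s)^{\mathsf T}h(t)\,\big|\,\text{counts through }s\big].\tag{8}$$

The same Poisson identity gives $\partial_\theta\mathbb E_WF=\mathbb E_W[y(0)\cdot h(0)]$, where $y(0)=\partial_\theta\lambda(0)$. Define

$$y(t)=\sum_{s=\max(0,t-d)}^{\min(t-1,L)}K(t,s)\,y(s).\tag{9}$$

Multiply Eq. (8) by $y(s)$, take expectations, and sum over $0\le s\le L$. The terms from bins $1,\dots,L$ cancel, leaving $\partial_\theta\mathbb E_WF=\sum_{t>L}\mathbb E_W[y(t)\cdot h(t)]$. Since $F$ was arbitrary,

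$$d_{\rm TV}(\pi_{t_0+1},\pi_{t_0})\le\int_0^1\sum_{t=L+1}^{t_0}\sqrt N\,\mathbb E_W|y(t)|\,d\theta.\tag{10}$$

### Decay of the path sum

Fix a small $\delta\in(0,\beta)$ and put $z_t=\max_i|\zeta_i(t)|$. Call bin $t$ *calm* if $z_t\le\delta\ell$ and $\max_iu_i(t)\le\delta\ell$.

**Lemma 4.** *If $\delta$ is small enough, there is $\rho<1$ for which the following holds overwhelmingly. Let $[p,r]\subset[1,L]$ be any interval of calm bins with $r\ge p+d$. If $y(t)=\sum_{s=t-d}^{t-1}K(t,s)y(s)$ for $p+d\le t\le r$, then*

$$|y(r)|\le N\rho^{r-p}\max_{p\le s<p+d}|y(s)|.$$

*Proof.* In this proof, the constants in factors $N^{C\delta}$ do not depend on $\delta$. By a union bound it suffices to treat one interval.

*Step 1: simplify the kernel.* Let $\bar Z_i=\exp\sum_{t'=s+1}^t[\gamma_{t'}\zeta_i(t')-\gamma_{t'}^2\nu_{t'}/2]$. Let $Z^0(t,s)$ and $Z^1(t,s)$ be diagonal matrices with entries $\int_0^1\bar Z_i\,d\vartheta$ and $\int_0^12\vartheta\bar Z_i\,d\vartheta$. These entries have second moments at most $e^\chi$, where $\chi=e^{1/8}\sigma_0^2$. Put

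$$\bar K(t,s)=\operatorname{diag}(\bar\lambda(t))\Big[g_{t-s}WZ^0+\frac{g_{t-s}^2}{2N}\mathbf 1\mathbf 1^{\mathsf T}Z^1\Big].$$

In a calm bin, the gain in Eq. (7) is $\lambda_j[1+\vartheta g_{t-s}W_{ji}+O(W_{ji}^2)]$. The matrix $(W_{ji}^2-1/N)$ has independent centered entries that are $\prec1/N$, so its norm is $\prec N^{-1/2}$. Lemmas 2 and 3 now give $\|K-\bar K\|\le N^{C\delta-c}$ on calm intervals. We first study the recursion with $\bar K$.

*Step 2: represent the propagated vectors.* Restrict the initial data to a coordinate subspace of $\mathbb R^{dN}$ of dimension at most $N^{1-C_1\delta}$, where $C_1$ is a large constant. Write

$$W^\circ=W'+U(G'^{\mathsf T}/\sqrt N-U^{\mathsf T}W'),$$

where $W'$ is a copy of $W$ independent of $(G,G',\Pi)$. Any product $W\psi$ is determined by $(G,G',\Pi)$ and $W'\psi^\perp$, where $\psi^\perp=(I-EE^{\mathsf T})\psi$.

Propagating a basis of the subspace takes at most $LN^{1-C_1\delta}$ such products. Lemma 1, applied to $W'$, gives a standard Gaussian array $G''$ with that many columns, independent of $(G,G',\Pi)$. For every $\psi$ in the span of the vectors multiplied,

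$$W\psi=G\alpha+G''\alpha''+\sqrt N\bar M\alpha',\qquad|\alpha|^2+|\alpha''|^2=|\psi|_N^2,\qquad|\alpha'|\le(1+o(1))|\psi|_N.\tag{11}$$

The last bound uses $\|G'\|\le(1+o(1))\sqrt N$, $\|U^{\mathsf T}G''\|=o(\sqrt N)$ and $\bar M^{\mathsf T}\bar M\approx I$.

*Step 3: average the node factors.* For $t<t'\le\min(t+d,r)$ and $k\in\{0,1\}$, put

$$w_i=Z^k_{ii}(t',t)\,\bar\lambda_i(t),\qquad X_i=w_i\big(G_i/\sqrt2,\ G''_i/\sqrt2,\ e^{-1/4}\sqrt N\bar M_i\big).$$

The $X_i$ are independent and identically distributed. They satisfy $\mathbb EX_iX_i^{\mathsf T}\preceq\mu I$, with $\mu=\epsilon^2e^{1/2+\chi}$, for the following reasons:

- $Z^k_{ii}$ is independent of the other factors.
- Given the Gaussian arrays, the $\bar m_i(s)$ are centered and uncorrelated, with variances $\bar\lambda_i(s)$.
- Since $\Delta\le1/4$, we have $\mathbb E[e^{2\bar u_i(t)}\bar\lambda_i(s)]\le e\,\nu_s$. Also $\mathbb E[e^{2\bar u_i(t)}\xi^2]\le2e^{1/2}$ for any unit-variance linear form $\xi$ in $(G_i,G_i'')$.

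For calm bins, overwhelmingly $|X_i|^2\le N^{C\delta}(N^{1-C_1\delta}+N^{2\beta})$. This is at most $N^{1-\delta}$ if we choose $C_1$ large and then $\delta$ small.

The matrix Chernoff inequality [20] states that independent vectors in $\mathbb R^M$ with $|X_i|^2\le B$ and $\mathbb EX_iX_i^{\mathsf T}\preceq\mu I$ satisfy

$$\mathbb P\Big(\Big\|\frac1N\sum_iX_iX_i^{\mathsf T}\Big\|>(1+\eta)\mu\Big)\le Me^{-\eta^2\mu N/(3B)},\qquad0<\eta\le1.$$

Apply it to $X_i\mathbb 1\{|X_i|^2\le N^{1-\delta}\}$, and in the same way to the scalars $w_i$. With Eq. (11) and $\sqrt{2+e^{1/2}}<1.911$, we obtain

$$|\operatorname{diag}(w)W\psi|_N\le1.911\sqrt\mu\,|\psi|_N,\qquad|w|_N\le(1+o(1))\sqrt\mu.$$

*Step 4: contract.* Let $Y(t)$ be the largest of the numbers $|Z^k(t',t)y(t)|_N$ over the above $k,t'$. Step 3 gives

$$Y(t)\le(1+o(1))\,e^{1/4+\chi/2}\big(1.911a+\sigma_0^2/2\big)\max_{t-d\le s<t}Y(s).$$

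By Eq. (2), $e^{1/4}a\le\sqrt{1/4-\chi}\le1/2-\chi$. Also $e^{1/4}\sigma_0^2/2\le0.57\chi$. The prefactor is therefore at most $(1+o(1))e^{\chi/2}(0.9555-1.34\chi)<0.96$.

Passing between $Y$ and $|y|_N$ at the two ends of the interval costs $N^{C\delta}$. So does summing over the $O(N^{C_1\delta})$ coordinate subspaces. The $j$-step propagators of $\bar K$, on every subinterval, thus have norm at most $N^{C\delta}\rho_0^j$, where $\rho_0=0.96^{1/d}$. By the discrete Duhamel formula, those of $K$ have norm at most $N^{C\delta}(\rho_0+N^{C\delta-c})^j$. Taking $\delta$ small proves the lemma. ∎

**Lemma 5.** *With probability tending to one over $W$, $d_{\rm TV}(\pi_t,\pi_{t_0})\le te^{-cL}$ for all $t\ge t_0$.*

*Proof.* A Markov kernel cannot increase total variation distance. It therefore suffices to bound Eq. (10) by $e^{-cL}$.

*Typical networks.* Let $\mathcal T$ be the set of $W$ such that $\|W\|\le3$ and, for every $\theta$, all inputs in bins $1,\dots,t_0$ are below $\delta\ell/2$ with $\mathbb P_W$-probability at least $1/2$. For each $\theta$, Lemma 2 bounds the averaged probability of a larger input by $e^{-c\ell^2}$. When $\|W\|\le3$, the probability at fixed $W$ is Lipschitz in $\theta$ with constant $CN^{3/2}$, by the formula for $y(0)$. Markov's inequality on a grid of $N^2$ values of $\theta$ gives $\mathbb P(\mathcal T)\to1$.

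*The cost of bins that are not calm.* Fix $\theta$. Let $\mathcal E$ be the overwhelming event on which Lemmas 2–4 hold, and let $H=\sum(\ell+z_t)$, summed over the bins that are not calm. On $\mathcal E$, Lemma 3 gives $\|K(t,s)\|\le N\exp(C\sum_{s<r\le t}z_r)$ in all bins. Using Lemma 4 on calm intervals and this bound elsewhere,

$$|y(t)|\le N^C\rho^Le^{CH}|y(0)|\qquad(t>L).\tag{12}$$

Let $S$ count the bins with an input above $\delta\ell$. Then

$$H\le2\ell S+(1+\delta^{-1})\sum_tz_t\mathbb 1\{z_t>\delta\ell\}.$$

The last sum has bounded exponential moments of every fixed order, because the $\zeta_i(t)$ are independent Gaussians of bounded variance.

To control $S$, take a second run $u'$ with no shared bins. On $\mathcal T$ it stays below $\delta\ell/2$ with probability at least $1/2$. If it does, then $S\ge k$ forces $u_i(t)-u_i'(t)>\delta\ell/2$ at $k$ pairs $(i,t)$ with distinct times. By Eq. (5), the sum of the corresponding Gaussian differences has variance at most $2k\sum_jD(j)$. Hence

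$$\mathbb P(\mathcal T,\,S\ge k)\le2(Nt_0)^ke^{-ck\ell^2}+e^{-N^c}.$$

Since $S\le t_0$, it follows that $\mathbb E[\mathbb 1_{\mathcal T}e^{CH}]$ is bounded for every fixed $C$. Also $\mathbb E|y(0)|^2\le N^C$. Eq. (12) therefore gives $\mathbb E[\mathbb 1_{\mathcal T\cap\mathcal E}|y(t)|]\le N^C\rho^L$.

*The exceptional event.* Expand Eq. (9) over paths. On $\mathcal T$, $|y(t)|$ is at most $N^{CL}|y(0)|$ times an average of products $Z$ of likelihood ratios. The factors in one product involve disjoint bins, so each $Z$ is the final value of a mean-one martingale.

Stop this martingale just before the first bin in which $\max_i\sum_jW_{ji}^2\lambda_j>2\nu$, and call the stopped value $Z_*$. That bin is predictable, and it does not occur on $\mathcal E$. In each earlier bin, the conditional second moment of the factor is $\exp\sum_j\lambda_j(e^{\delta_j}-1)^2\le C$. Therefore

$$\mathbb E[Z\mathbb 1_{\mathcal T\setminus\mathcal E}]\le2\,\mathbb E[Z_*\mathbb 1_{\mathcal T\setminus\mathcal E}]\le e^{CL}\,\mathbb P(\mathcal E^c)^{1/2}.$$

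Since $\mathbb E[Z|y(0)|^2]=\mathbb E|y(0)|^2$, Cauchy–Schwarz bounds the contribution of $\mathcal T\setminus\mathcal E$ by $e^{CL\ell-N^c}$.

All these estimates are uniform in $\theta$. Integrating over $\theta$ and applying Markov's inequality to Eq. (10) completes the proof. ∎

### Input tails in a fixed network

Now let $\theta=0$. Let $\mathcal C$ denote conditioning on $W$, or on $W$ and the counts through $t_0$. Let $X$ be a sum of one or two inputs in bins up to $t_0+L$. Let $s_X^2$ be half the variance of $\bar X-\bar X'$, where $\bar X,\bar X'$ are the Gaussian counterparts of $X$ in two runs that are independent given $\mathcal C$. Finally, let $\hat X$ be $X$ clipped to $[-\ell^2,\ell^2]$, and put $M_X(z)=\mathbb E[e^{z\ell\hat X}\mid\mathcal C]$.

**Lemma 6.** *For fixed real $z$, $\ell^{-2}\ln M_X(z)-s_X^2z^2/2\to0$ in probability. The upper bound holds simultaneously for all $X$.*

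*Proof.* Take finitely many runs that are independent given $\mathcal C$, and numbers $z_j$ with sum zero. The Gaussian counterparts are exchangeable, so $\sum_jz_j\bar X^{(j)}$ has variance $s_X^2\sum_jz_j^2$. Lemma 2 gives

$$\mathbb E\prod_jM_X(z_j)=(1+o(1))\exp\Big(\tfrac12\ell^2s_X^2\sum_jz_j^2\Big).\tag{13}$$

Clipping and exceptional events contribute at most $e^{C\ell^3-c\ell^4}$.

Outside an event of probability $N^{-10}$, we have $\mathbb P(|X|\le\ell^{3/4}\mid\mathcal C)\ge1/2$. This implies $M_X(-z/k)\ge e^{-o(\ell^2)}$ for fixed $k$. Apply Eq. (13) and Markov's inequality to $M_X(z)M_X(-z/k)^k$. Outside a further event of probability $N^{-10}$,

$$\ell^{-2}\ln M_X(z)\le\tfrac12s_X^2z^2(1+1/k)+o(1).$$

There are fewer than $N^3$ choices of $X$, and $k$ is arbitrary. This proves the upper bound.

By Eq. (13) with two and four runs, the second moment of $M_X(z)M_X(-z)$ is asymptotic to the square of its mean. This product is thus $(1+o(1))e^{\ell^2s_X^2z^2}$ in probability. The upper bound at $-z$ now gives the lower bound at $z$. ∎

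### Proof of Theorem 1(a) and Theorem 2

Statements about $\mathbb P_W$ below hold with probability tending to one over $W$. Put $T=e^{b\ell^2}$.

*Upper bound on the escape probability.* Lemma 6, Eq. (5) and Chernoff's bound give, in the capped network,

$$\mathbb P_W\big(\max_iu_i(t)>\beta\ell\big)\le e^{-(\beta^2/(2\sigma^2)-o(1))\ell^2}\qquad(t\le t_0+1).\tag{14}$$

In the same bins, Lemma 2 gives $\mathbb P_W(\langle\lambda(t)\rangle>R)\le e^{-N^c}$. By Lemma 5, both bounds extend to later bins with an added error $te^{-cL}$. Summing the second bound proves Theorem 2(a), since the exponent in $L$ is arbitrary.

The capped and uncapped networks agree until an input exceeds $\beta\ell$. Summing both bounds over $t\le T$ therefore gives, for the uncapped network,

$$\mathbb P_W(\tau_R\le T)\le e^{(b-\beta^2/(2\sigma^2)+o(1))\ell^2}.$$

Letting $\beta\uparrow1/2$ proves the upper bound.

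*One neuron crosses $\sqrt N$.* By monotonicity we may assume $b<\kappa$ for the lower bound. Choose $\beta$ close to $1/2$ and $\eta>0$ small, so that

$$\frac{\beta^2}{2\sigma^2}>b,\qquad\frac{\beta^2}{\sigma^2+D_*}>\kappa_\eta:=\frac{(1/2+\eta)^2}{2\sigma^2}.$$

This is possible because $D_*<\sigma^2$.

Let $t_1=t_0+L$, let $\mathcal C$ include the counts through $t_0$, and let $\mathcal A=\{u_1(t_1)>(1/2+\eta)\ell\}$ in the capped network. For $X=u_1(t_1)$ we have $s_X^2\to\Delta(0)-q=\sigma^2$.

By the Gärtner–Ellis theorem [21], a limiting scaled cumulant function $\sigma^2z^2/2$ implies a large deviation principle with rate $x^2/(2\sigma^2)$. Apply this along subsequences on which Lemma 6 holds almost surely for all rational $z$, and hence for all $z$ by convexity. We obtain, in probability,

$$\mathbb P(\mathcal A\mid\mathcal C)=e^{-(\kappa_\eta+o(1))\ell^2}.$$

Let $\mathcal A'\subset\mathcal A$ be the event that, in addition, $u_i(t)>\beta\ell$ for some $i$ and some $t_0<t<t_1$. On $\mathcal A'$, one of the sums $u_1(t_1)+u_i(t)$ exceeds $2\beta\ell$. When conditioning on $W$ alone, these sums have $s_X^2\le2(\sigma^2+D_*)$. Lemma 6 gives

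$$\mathbb P_W(\mathcal A')\le e^{-(\beta^2/(\sigma^2+D_*)-o(1))\ell^2}.$$

By Markov's inequality, $\mathbb P(\mathcal A'\mid\mathcal C)$ is negligible relative to $\mathbb P(\mathcal A\mid\mathcal C)$, with probability tending to one.

*The network follows.* Remove the cap after bin $t_0$, keeping the same Poisson processes. On $\mathcal A\setminus\mathcal A'$ the inputs through $t_1$ are unchanged.

Lemma 1 applies to this run too, and gives $u(t)=Gc_t$ with

$$|c_t|=|x(t)|_N\ge g_1\max_in_i(t-1)/\sqrt N.$$

Overwhelmingly, for every vector $c$, at least $N/100$ rows satisfy $G_i\cdot c\ge|c|$. This follows by taking a fine net of the unit sphere and counting, at each net point, the rows with $G_i\cdot c\ge2$.

Thus on $\mathcal A\setminus\mathcal A'$, apart from an event of probability $e^{-N^c}$, we have successively

$$n_1(t_1)\ge\tfrac\epsilon2N^{1/2+\eta},\qquad\max_iu_i(t_1+1)\ge N^{\eta/2},\qquad\max_iu_i(t_1+2)\ge N^2.$$

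The population rate then exceeds $e^N$. By Markov's inequality, the exceptional event is also negligible given $\mathcal C$.

*Repeated attempts.* Call a state *susceptible* if the uncapped network started there exceeds population rate $e^N$ within $L+2$ bins with probability at least $p_N=e^{-(\kappa_\eta+\eta)\ell^2}$. We have shown that $\pi_{t_0}$ gives these states mass $1-o(1)$. By Lemma 5, so does $\pi_t$, uniformly for $t_0\le t\le T$. By Eq. (14) and its extension, the probability that any input exceeds $\beta\ell$ by time $T$ is $o(1)$.

Divide $(t_0,T]$ into windows of $L+2$ bins. For each window, consider the event that no earlier input exceeded $\beta\ell$, the starting state is susceptible, and the population rate exceeds $e^N$ within the window. These events are disjoint, and each has probability at least $p_N/2$. Hence

$$\mathbb P_W(\tau_R\le T)\ge cTp_N/L.$$

Letting $\eta\downarrow0$ proves Theorem 1(a).

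For Theorem 2(b), call the higher cap exponent $\beta'>1/2$ and take $\eta<\beta'-1/2$. The upper bound is unchanged. In the lower bound, $N/100$ neurons reach their ceiling in bin $t_1+1$, so the population rate exceeds $\epsilon\sqrt N$. The same argument applies with this level in place of $e^N$. ∎

### Proof of Theorem 1(b)

The lower bound on $\tau_R$ follows from part (a). For the upper bound we use the following properties, which hold with probability tending to one for a small fixed $\gamma>0$.

1. $\|W\|\le3$ and $\max|W_{ij}|\le3\sqrt{\ell/N}$.
2. Every column satisfies $|\sum_iW_{ij}|\le2\sqrt\ell$ and $\sum_i\min(W_{ij}^2,1/N)\ge1/2$.
3. If $x$ has at most $\gamma N$ nonzero entries, then at least $N/3$ entries of $Wx$ are nonnegative.

Property 2 uses $\mathbb E\min(\xi^2,1)>0.51$ for a standard Gaussian $\xi$. For property 3, the Vapnik–Chervonenkis inequality for half-spaces [22] bounds the failure probability on one support by $8(e/\gamma)^{\gamma N}e^{-N/1152}$. There are at most $(e/\gamma)^{\gamma N}$ supports.

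*The network cannot stay silent.* Suppose $\langle x(t)\rangle\le\gamma^2$. At most $\gamma N$ entries of $x(t)$ exceed $\gamma$, and the remaining entries have squared norm at most $\gamma^3N$. By properties 1 and 3, at least $N/6$ inputs are at least $-1$. So $\langle\lambda(t)\rangle\ge\epsilon/(6e)$.

Let $c_0=\min\{\epsilon/(6e),\,\gamma^2/(2\sum g_k)\}$. Before $\tau_R$, the bound $\langle n(t)\rangle\le\langle\lambda(t)\rangle+c_0$ fails with probability at most $e^{-cN}$ per bin, which is negligible over $e^{C\ell^2}$ bins. While it holds, any $d+1$ consecutive bins include one with $\langle\lambda(t)\rangle\ge c_0$.

*Each such bin offers a chance to escape.* Condition on the counts before such a bin $t<\tau_R$. Write $u_i(t+1)=\mu_i+g_1(Wm(t))_i$, and let $V_i=\sum_jW_{ij}^2\lambda_j(t)\le9R\ell$. If some $\mu_i>3\ell$, Chebyshev's inequality gives $u_i(t+1)\ge2\ell$ with probability at least $1/2$.

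Otherwise all $\mu_i\le3\ell$. Property 2 gives $\langle\mu\rangle\ge-C_R\sqrt\ell$, so at least three quarters of the neurons have $\mu_i\ge-13\ell$. The numbers $\sum_j\min(W_{ij}^2,1/N)\lambda_j$ are at most $\langle\lambda\rangle$ and average at least $\langle\lambda\rangle/2$. At least one third of the neurons therefore have $V_i\ge c_0/4$. Choose a neuron $i$ with both properties.

Split each Poisson count into $k=\lceil C\ell^2\rceil$ independent parts of equal mean. This writes $(Wm)_i$ as a sum of $k$ independent centered variables, each with variance $V_i/k$ and jumps below $N^{-1/3}$. By the central limit theorem, each exceeds its standard deviation with probability at least $1/10$. With probability at least $10^{-k}$, their sum thus exceeds $\sqrt{kV_i}$, which is at least $15\ell/g_1$ for large $C$.

In both cases $u_i(t+1)\ge2\ell$, so $\langle\lambda(t+1)\rangle\ge\epsilon N>R$. Such a chance recurs at least once every $d+1$ bins. Hence $\tau_R\le10^{2k}$ with probability tending to one. ∎

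### Weak coupling

Replace $W$ by $W/\sqrt N$. Suppose each of the last $d$ bins contained at most $2\epsilon N$ spikes, so that $\langle x\rangle\le2a$. Then $u$ is a convex combination of $0$ and the columns of $2a\sqrt N\,W$. For typical $W$, convexity gives

$$\langle\lambda\rangle\le\epsilon\max\Big\{1,\ \max_j\frac1N\sum_ie^{2a\sqrt NW_{ij}}\Big\}=\epsilon\big(e^{2a^2}+o(1)\big)<1.4\epsilon.$$

The next bin contains more than $2\epsilon N$ spikes with probability at most $e^{-cN}$. The bound therefore persists for $e^{cN/2}$ bins with probability tending to one.

## References

1. L. Paninski. Maximum likelihood estimation of cascade point-process neural encoding models. *Network* 15:243–262, 2004.
2. J. W. Pillow et al. Spatio-temporal correlations and visual signalling in a complete neuronal population. *Nature* 454:995–999, 2008.
3. B. A. W. Brinkman, F. Rieke, E. Shea-Brown and M. A. Buice. Predicting how and when hidden neurons skew measured synaptic interactions. *PLOS Comput. Biol.* 14:e1006490, 2018. arXiv:1702.00865.
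4. C. van Vreeswijk and H. Sompolinsky. Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science* 274:1724–1726, 1996.
5. J. Barral and A. D. Reyes. Synaptic scaling rule preserves excitatory-inhibitory balance and salient neuronal network dynamics. *Nat. Neurosci.* 19:1690–1696, 2016.
6. P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Ann. Probab.* 24:1563–1588, 1996.
7. F. Gerhard, M. Deger and W. Truccolo. On the stability and dynamics of stochastic spiking neuron models: nonlinear Hawkes process and point process GLMs. *PLOS Comput. Biol.* 13:e1005390, 2017.
8. E. Löcherbach and P. Monmarché. Metastability for systems of interacting neurons. *Ann. Inst. H. Poincaré Probab. Statist.* 58:343–378, 2022.
9. H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61:259–262, 1988.
10. A. van Meegen and S. J. van Albada. A microscopic theory of intrinsic timescales in spiking neural networks. arXiv:1909.01908.
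11. G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* 102:455–509, 1995.
12. O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Relat. Fields* 123:41–75, 2002.
13. J. Touboul. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.
14. G. K. Ocker, K. Josić, E. Shea-Brown and M. A. Buice. Linking structure and activity in nonlinear spiking networks. *PLOS Comput. Biol.* 13:e1005583, 2017.
15. A. J. Wakhloo and S. Mizera. Connectivity from activity in spiking neural networks. arXiv:2611.21592.
16. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325:333–366, 2014.
17. M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57:764–785, 2011.
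18. C. Rush and R. Venkataramanan. Finite sample analysis of approximate message passing algorithms. *IEEE Trans. Inf. Theory* 64:7264–7286, 2018.
19. G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
20. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12:389–434, 2012.
21. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed., Theorem 2.3.6. Springer, 1998.
22. L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*, Chapters 12–13. Springer, 1996.
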